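# How often must the bundles change? A nearly tight trade-off when agents choose autonomously

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents with additive valuations and item values in $[0,1]$ arrive in a known order. Each takes a most valuable part from a partition of the remaining items, breaking ties arbitrarily. Gupta, Jain, Seetharaman and Zehavi guarantee every agent $\mathsf{PROP}-O(\log n)$ when all values are positive or all proportional shares are large enough. Their mechanisms may rebundle the items at every arrival.

We determine, up to polylogarithmic factors, how much rebundling unrestricted instances require. If at most $T$ partitions may be presented, the optimal worst-case loss from the proportional share is
$$\widetilde\Theta\big(1+n^{1/3}/T^{5/3}\big).$$
Thus $\widetilde\Theta(n^{1/5})$ rebundlings are necessary and sufficient for a polylogarithmic loss. The lower bound uses binary valuations, including agents who value nothing, and it allows the mechanism to time its rebundlings adaptively. The upper bound is an existence result. If an adversary chooses the order online, a polylogarithmic loss requires $\widetilde\Omega(n^{1/4})$ rebundlings.

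## 1 Introduction

Proportionality asks that each of $n$ agents receive a $1/n$ fraction of her value for all the items. With indivisible items, a mechanism that assigns the bundles can meet this benchmark up to one item. The task is harder when the agents choose for themselves, since an early agent may take the bundle that a later one needs.

We work in the model of Gupta, Jain, Seetharaman and Zehavi [GJSZ26]. Agent $i\in[n]$ has an additive valuation $v_i$ on the items $[m]$, with $v_i(g)\in[0,1]$. Her proportional share is $\mathsf{PROP}_i=v_i([m])/n$. The mechanism knows the valuations and, unless stated otherwise, the arrival order $1,\dots,n$.

A *menu* is a partition of the remaining items into as many parts, possibly empty, as there are remaining agents. An arriving agent takes a part that she values most. Between arrivals, the mechanism either keeps the unpicked parts or *rebundles*, that is, presents a new menu. This decision may depend on all earlier choices. A mechanism has *loss* at most $L$ if every agent $i$ gets at least $\mathsf{PROP}_i-L$, however ties are broken.

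A single menu gives loss $O(\sqrt n)$ by multicolor discrepancy [DS03, MS22]. Under the assumptions mentioned in the abstract, [GJSZ26] reduce this to $O(\log n)$ with up to $n$ menus. They regard the rebundling as the price of the improvement, and they ask whether some instance and order force a loss of $\omega(1)$. We study how large that price must be.

### 1.1 Our contribution

Let $\mathrm{Loss}(n,T)$ be the supremum, over instances with $n\ge 2$ agents, of the least loss attainable with at most $T$ menus. Logarithms are binary. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $n$ and independent of $m$ and $T$.

#### Lower bound for limited rebundling

**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $T\ge1$ be integers, and let $L\ge1$ satisfy $L^3T^5\log n\le c_0n$. Then there are an instance with binary valuations and an arrival order for which no mechanism with at most $T$ menus has loss at most $L$.*

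In particular, the $\omega(1)$ impossibility holds for all mechanisms with $o((n/\log n)^{1/5})$ menus. The instance contains agents who value every item at zero. It therefore belongs to the low-share case of [GJSZ26, Remark 5.3], and lies outside the hypotheses of their Theorems 1.3 and 1.4.

#### A matching guarantee

**Theorem 1.2.** *For every instance with a known arrival order and every integer $T\ge1$, some mechanism with at most $T$ menus has loss $\widetilde O(1+n^{1/3}/T^{5/3})$.*

No assumption on positivity or on the shares is needed. We do not optimize the power of the logarithm, and we make no claim about running time. Since $n-1$ items of value $1$ already force a loss of at least $1/2$, the two theorems give the whole trade-off.

**Corollary 1.3.** *$\mathrm{Loss}(n,T)=\widetilde\Theta(1+n^{1/3}/T^{5/3})$. For a known order, $\widetilde\Theta(n^{1/5})$ menus are necessary in the worst case, and sufficient, for a polylogarithmic loss.*

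Informally, the exponents arise as follows. Suppose that the values of the parts fluctuate by $\sigma$. While one menu serves $n/T$ agents, bad tie-breaking lowers a chosen agent's average value per part by $\sigma/T$. The mechanism can prevent this for about $\sigma^2$ valuations. It can also repair the damage for any valuation that arrives much less than $T$ times. A hard instance therefore needs about $\sigma^2T$ agents with diverse tastes. Each of them accepts a bundle that is smaller by $\sigma^2$, which helps everybody else. The net loss is $\sigma/T-\sigma^4T/n$, whose maximum has order $n^{1/3}/T^{5/3}$.

#### The value of knowing the order

**Theorem 1.4.** *Suppose that an adversary chooses each arriving agent after seeing the current menu. For a suitable absolute constant $c_0>0$, if $L\ge1$ and $L^3T^4\le c_0n$, then there is a binary instance on which no mechanism with at most $T$ menus has loss at most $L$.*

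This instance also contains agents who value nothing. It shows that Theorem 1.2 fails without knowledge of the order.

**Organization of the paper.** Section 2 proves a rounding lemma, and Section 3 discusses related work. Sections 4, 5 and 6 prove Theorems 1.2, 1.1 and 1.4, respectively. The two lower bounds can be read independently of Sections 2 and 4.

## 2 Preliminaries

Write $q_i=\mathsf{PROP}_i$. For a function $f$ on the items and real weights $y$, let $f(y)=\sum_g y(g)f(g)$. Sets are identified with their indicators. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. A *fractional partition* of $U$ is a list of non-negative functions on $U$ that sum to $1$. Throughout, $\lambda=\lceil C\log n\rceil$ for a sufficiently large absolute constant $C$.

**Proposition 2.1** ([Ban98]). *If a convex body $\mathcal K$ has standard Gaussian measure at least $1/2$, then any finite family of vectors of norm at most $1$ has a signed sum in $5\mathcal K$.*

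**Proposition 2.2** ([Tro12, DS01]). *For symmetric $D\times D$ matrices $A_j$ and independent standard Gaussians $\xi_j$,*
$$\Pr\Big[\big\|\textstyle\sum_j\xi_jA_j\big\|>s\big\|\sum_jA_j^2\big\|^{1/2}\Big]\le2De^{-s^2/2}.$$
*A $D\times k$ matrix of independent standard Gaussians has norm above $\sqrt D+\sqrt k+s$ with probability at most $e^{-s^2/2}$.*

A *test* is a function $f$ on the items whose values are reals, vectors or symmetric matrices, of dimension at most $n$. We write $f^2$ for its pointwise square, which means $\|f(g)\|^2$ for vectors.

**Lemma 2.3 (Rounding).** *Let $y_1,\dots,y_k$ be a fractional partition of $U$, with $k\le n$. Suppose that we are given at most $n^3$ tests $f$ and at most $n^3$ sets $J\subseteq[k]$. Suppose that we are also given at most two maps $b:U\to\mathbb R^{D_b}$ with $\|b(g)\|\le1$, each with at most $n^3$ vectors $\theta$.*

*Then there is a partition $P_1,\dots,P_k$ of $U$ such that, writing $e_j=P_j-y_j$, $e_J=\sum_{j\in J}e_j$ and $y_J=\sum_{j\in J}y_j$:*

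*(a) $\|f(e_J)\|\le\lambda\big(\|f^2(y_J)\|^{1/2}+\max_g\|f(g)\|\big)$ for all given $f,J$;*

*(b) $|\theta\cdot b(e_J)|\le\lambda\sqrt{|J|}\,\|\theta\|$ for all given $b,\theta,J$;*

*(c) $\|b(e_J)\|^2\le\lambda|J|(k+D_b)$ for all given $b$ and every $J\subseteq[k]$.*

*Proof.* Replace a vector test $f$ by $\left(\begin{smallmatrix}0&f^\top\\ f&0\end{smallmatrix}\right)$, which preserves both sides of (a). All tests are now matrices. There are finitely many partitions and the conditions are closed, so we may assume that all $y_j(g)$ are dyadic rationals.

We remove one binary digit at a time. Suppose that all entries of the current fractional partition $y^t$ are multiples of $2^{-t}$, with $t\ge1$. Each item has an even number of entries that are odd multiples. Pair these into *moves* $\omega=(g,j,j')$. Given a sign $x_\omega$, the move adds $2^{-t}x_\omega$ to $y^t_j(g)$ and subtracts it from $y^t_{j'}(g)$. Performing all moves gives $y^{t-1}$.

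Associate with $\omega$ the vector formed by the unit vector of $\omega$ and, for each map $b$, the matrix $b(g)(\mathbf 1_j-\mathbf 1_{j'})^\top$. Its Euclidean norm is at most $\sqrt5$. Put $\chi_{\omega,J}=\mathbf 1_J(j)-\mathbf 1_J(j')$. Let $\mathcal K$ consist of the points $(x,(X_b)_b)$ satisfying
$$\Big\|\sum_\omega x_\omega\chi_{\omega,J}W(g_\omega)\Big\|\le s\Big\|\sum_\omega\chi_{\omega,J}^2W(g_\omega)^2\Big\|^{1/2},$$
$$|\theta^\top X_b\mathbf 1_J|\le s\sqrt{|J|}\|\theta\|,\qquad\|X_b\|\le s\sqrt{k+D_b}$$
for all given data and $W\in\{f,f^2\}$. For some $s=O(\sqrt{\log n})$, Proposition 2.2 and a union bound show that this convex set has Gaussian measure at least $3/4$. Intersecting it with a large ball and applying Proposition 2.1 gives signs whose signed sum lies in $12\mathcal K$. Summing over $t$ proves (b) and (c).

Every move with $\chi_{\omega,J}\ne0$ uses its own entry of size at least $2^{-t}$ inside $J$. Hence $\sum_\omega\chi_{\omega,J}^2W(g_\omega)^2\preceq2^tW^2(y^t_J)$, and step $t$ changes $W(y_J)$ by at most $12s2^{-t/2}\|W^2(y^t_J)\|^{1/2}$.

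Let $w=\max_g\|f(g)\|$ and $Y=\max_t\|f^2(y_J^t)\|$. Taking $W=f^2$ and using $f^4\preceq w^2f^2$ gives $Y\le\|f^2(y_J)\|+30sw\sqrt Y$. Thus $\sqrt Y\le\|f^2(y_J)\|^{1/2}+30sw$. Taking $W=f$ gives $\|f(e_J)\|\le30s\sqrt Y$, which proves (a). ∎

## 3 Related work

The closest work is [GJSZ26]. Its $\Omega(\sqrt n)$ lower bound concerns partitions in which *every* part is good for every agent, so it does not bound the loss of agents who choose. That proof builds on the multicolor discrepancy lower bound of Manurangsi and Meka [MM26]. From these papers we take the device of replicating items so that the fair amount of each kind is far from an integer. Complementary pairs of valuations appear in [GJSZ26] and in Dupré la Tour [Dup26].

Shekhovtsov, Sokolov, Cherniavskii and Kupavskii [SSCK26] prove nearly tight one-sided discrepancy bounds for groups. Like us, they combine agent-dependent error bounds with a preliminary treatment of difficult agents. Their bundles are assigned rather than chosen.

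In markets, Cohen-Addad, Eden, Feldman and Fiat [CEFF16] update prices between arrivals to overcome adversarial ties. Perez-Salazar, Singh and Toriello [PST22] study prophet inequalities with a limited number of prices.

Several of our tools are borrowed:

- Digit-by-digit rounding is as in [LSV86].
- Measuring balance by a ridge regression residual follows Harshaw, Sävje, Spielman and Zhang [HSSZ24], who analyze the Gram–Schmidt walk [BDGL18].
- Clustering by exponential shifts is due to Miller, Peng and Xu [MPX13].
- Exponential potentials in balancing games go back to Spencer [Spe77].

## 4 When rebundling is limited

This section proves Theorem 1.2. We may assume that $n$ exceeds any fixed constant, since otherwise the $O(\sqrt n)$ bound suffices. Fix an integer $R$ with $\lambda^{23}\le R\le n^{1/5}$, and set
$$h=\lceil(n/R^2)^{2/3}\rceil,\qquad N=hR,\qquad L=\sqrt h/R,\qquad\kappa=\lambda^9/R.$$
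Then $L=\Theta(n^{1/3}/R^{5/3})$, and
$$h\ge n^{2/5}\ge R^2,\qquad N\le n/10,\qquad n/(R^2N)\le L.\tag{1}$$
We construct a mechanism with at most $\lambda R$ menus and loss $\widetilde O(L)$.

**Algorithm overview.** We first set aside *tailored* parts for some agents with unusual tastes. These parts are slightly small, which leaves a surplus for the other, *regular*, parts. The regular parts are rebuilt at the start of each round. Each agent has a noise level $\sigma_i$, and a potential function keeps the fall in her average to about $\kappa\sigma_i$. For most agents this fall is small or is covered by the surplus. For the others, we *tilt* some parts in their favor during their own round.

### 4.1 Classifying the agents

For $q_i>0$, let $u_i=v_i/(nq_i)$, a probability vector on the items. The *distance* between two agents is $\|u_i-u_j\|_1$.

Start with $X=\{i\le n-2N:q_i>0\}$. While $|X|\ge3$ and fewer than $N$ pairs have been removed, let $\delta$ be the diameter of $X$ and do the following.

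- If $\delta\min_{i\in X}q_i\le h$, remove an agent of smallest share and call her *settled*.
- Otherwise, remove a pair of agents at distance $\delta$.

If $|X|\ge3$ at the end, call its members *central*. In this case $N$ pairs were removed, at distances $\delta_1\ge\dots\ge\delta_N>0$.

The set $O$ of *outliers* consists of the last $2N$ agents, the paired agents, and the final $X$ if $|X|\le2$. Thus $|O|\le5N$, and every agent with a positive share is settled, central or an outlier.

If the final $X$ is non-empty, let $c$ be a member of largest share. Every settled or central agent $i$ has $q_i\le q_c$, and
$$q_i\|u_i-u_c\|_1\le h\ \text{ if $i$ is settled},\qquad\|u_i-u_c\|_1\le\delta_N\ \text{ if $i$ is central}.\tag{2}$$

### 4.2 Tailored parts

If there are no central agents, put $Q=S=\emptyset$ and $\mu=0$.

Otherwise, choose $s\le N$ maximizing $s\delta_s$. Put $\Delta=\delta_s$ and $\mu=\Delta/\lambda$, and let $Q$ be the union of the pairs numbered $\lceil s/2\rceil,\dots,s$. Maximality gives $\delta_{\lceil s/2\rceil}\le2\Delta$. Hence $Q$ has diameter at most $2\Delta$ and splits into pairs at distance at least $\Delta$. Moreover,
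$$|Q|\Delta\ge N\delta_N,\qquad q_i\Delta>h/2\quad(i\in Q).\tag{3}$$
Let $c'$ be an agent of largest share in $Q$.

**Lemma 4.1.** *If $Q\neq\emptyset$, there are a set $S\subseteq Q$ with $|S|\ge|Q|/2$, a division of $S$ into clusters, and functions $\psi_i:[m]\to[-\frac12,\frac12]$ for $i\in S$, with the following properties. The functions agree within each cluster and sum to zero. For $i\in S$ and every $j\in S$ in another cluster,*
$$u_i(\psi_i)\ge\mu,\qquad u_i(\psi_i)\ge u_i(\psi_j)+\mu.$$

*Proof.* Let $\bar u$ be the mean of the $u_i$ over $Q$. Then $\|u_i-\bar u\|_1\le2\Delta$, and the mean of these distances is at least $\Delta/2$.

For $a\in Q$, let $s_a=\operatorname{sign}(u_a-\bar u)$, and define
$$x_a(g)=s_a(g)-\bar u(s_a)+\gamma_a.$$
Here the $\gamma_a$ are independent exponential variables of mean $\beta=\Delta/(24\ln n)$. Thus $u_i(x_a)=(u_i-\bar u)(s_a)+\gamma_a$. Let $a(i)$ maximize this quantity, and call $i$ *decided* if it wins by at least $\beta/100$.

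Conditioned on the winner and on the other shifts, the winning margin is at least an exponential variable of mean $\beta$, by memorylessness. So each agent is undecided with probability at most $1/100$. Also, $\max_a\gamma_a\le\Delta/8$ except with probability $n^{-2}$. By Markov's inequality, we can fix shifts obeying this bound for which at most $|Q|/32$ agents are undecided. Let $S$ be the decided agents, clustered by $a(i)$.

Fix $a$. The mean of $u_i(x_a)$ over $i\in Q$ is $\gamma_a\le\Delta/8$, while $u_i(x_{a(i)})\ge u_i(x_i)\ge\|u_i-\bar u\|_1$. So the differences $u_i(x_{a(i)}-x_a)$ have mean at least $3\Delta/8$. Each is at most $33\Delta/8$, so at least $|Q|/11$ agents have $a(i)\ne a$. Consequently, at least $|Q|/17$ members of $S$ lie outside any given cluster.

Let $\bar x$ be the mean of $x_{a(j)}$ over $j\in S$, and set $\psi_i=(x_{a(i)}-\bar x)/10$. Since $|x_a(g)|\le9/4$, the range is as claimed. Finally, $u_i(\psi_i-\psi_j)\ge\beta/1000$ across clusters. Averaging over $j\in S$ gives $u_i(\psi_i)\ge\beta/17000\ge\mu$. ∎

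Put $k_1=n-|S|$ and $\eta=|S|\mu/(2k_1)$. The functions
$$y_i=\frac{1+\psi_i-\mu/2}{n}\quad(i\in S),\qquad y_0=\frac{(1+\eta)k_1}{n}\tag{4}$$
form a fractional partition of $[m]$. The $y_i$ will become the tailored parts, and $y_0$ will become the pool from which the regular parts are cut. We have $\eta\le\mu/8$. If there are central agents, (3) also gives
$$\eta\ge\frac{N\delta_N}{4\lambda n}.\tag{5}$$

### 4.3 Rounds and noise levels

Cut the arrival order into rounds in advance. Round $t$ starts with $n_t$ agents remaining and serves $\max\{1,\lfloor n_t/R\rfloor\}$ agents, except that it ends early once it has served $h$ outliers. There are at most $5R+2R\ln n+1\le\lambda R$ rounds.

Let $\ell_t$ be the length of round $t$, and put $\varepsilon_t=4\ell_t/n_t$. Then $\sum_t\varepsilon_t\le4(1+\ln n)\le\lambda$.

Set $M=6N/\lambda^4$ and
$$b(g)=\Big(v_c(g),\ v_{c'}(g),\ \big(v_i(g)/\sqrt{n-i+1}\big)_{i\in[n]},\ \big(v_i(g)/\sqrt M\big)_{i\in O}\Big),$$
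omitting any undefined coordinate. Then $\|b(g)\|^2\le3+\ln n+5\lambda^4/6\le\lambda^4$.

Write $\langle f,f'\rangle=\frac1n\sum_{g\in[m]}f(g)f'(g)$, applied coordinatewise when $f'$ is vector-valued. Define the *noise level* $\sigma_i$ by
$$\sigma_i^2=\min_\theta\ \langle v_i-\theta\cdot b,\,v_i-\theta\cdot b\rangle+\|\theta\|^2.$$
Let $\theta_i$ be the minimizer, and let $r_i=v_i-\theta_i\cdot b$. Then $\langle r_i,r_i\rangle\le\sigma_i^2$, $\|\theta_i\|\le\sigma_i$, and $|r_i(g)|\le\lambda^2(\sigma_i+1)$.

If $q_i\le q_c$, the function $v_i-(q_i/q_c)v_c$ has entries in $[-1,1]$ and $\ell_1$-norm $nq_i\|u_i-u_c\|_1$. Hence $\sigma_i^2\le1+q_i\|u_i-u_c\|_1$, and likewise for $c'$. Using (2) and the last two blocks of $b$, we obtain
$$\sigma_i^2\le\begin{cases}n-i+1&\text{always},\\ M&\text{if }i\in O,\\ 1+h&\text{if $i$ is settled},\\ 1+q_i\delta_N&\text{if $i$ is central},\\ 1+2q_i\Delta&\text{if }i\in Q.\end{cases}\tag{6}$$

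Let $G_t$ be the set of outliers of round $t$ with $\sigma_i^2>h$. Define the vector $z_t(g)=(r_i(g)/\sigma_i)_{i\in G_t}$. If $G_t\ne\emptyset$, then $n_t>h$ by (6), so $\ell_t\le n_t/R$ and $\varepsilon_t\le4/R$.

**Lemma 4.2.** *For all rounds $t$, items $g$ and agents $j$:*

*(a) $\|z_t(g)\|^2\le6R$, $\ \frac1n\sum_g\|z_t(g)\|^2\le h$, and $\|\frac1n\sum_gz_t(g)z_t(g)^\top\|\le R$;*

*(b) $\|\langle v_i,z_t\rangle\|\ge\sigma_i$ for $i\in G_t$;*

*(c) $\sum_t\|\langle v_j,z_t\rangle\|^2\le6R\sigma_j^2/\lambda^4$.*

*Proof.* Let $Af=\langle f,b\rangle$, with adjoint $A^*\theta=\theta\cdot b$. Optimality gives $\theta_i=Ar_i$, so $r_i=(I+A^*A)^{-1}v_i$. It follows that $\langle v_i,r_i\rangle=\sigma_i^2$, which proves (b).

For $i\in O$, let $\mathbf 1_i$ be her unit vector in the last block of $b$, so that $v_i=\sqrt MA^*\mathbf 1_i$. By self-adjointness,
$$\langle v_j,r_i\rangle=\langle r_j,v_i\rangle=\sqrt M\,\theta_j\cdot\mathbf 1_i.$$
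Thus $\sum_{i\in O}\langle v_j,r_i\rangle^2\le M\sigma_j^2$. Dividing by $h$ proves (c).

Finally, $r_i=\sqrt MA^*(I+AA^*)^{-1}\mathbf 1_i$ for $i\in O$. So the Gram matrix of these $r_i$ has norm at most $M$, and
$$\sum_{i\in O}r_i(g)^2\le M\|(I+AA^*)^{-1}b(g)\|^2\le M\lambda^4.$$
Dividing by $h$ gives the first and third bounds in (a). The second follows from $|G_t|\le h$. ∎

### 4.4 The mechanism

At the start of round $t>1$, let $U_t$ be the union of the unpicked regular parts, and let $k_t$ be their number. The set $U_1$ is the rounded pool. Write $\operatorname{av}_t(f)=f(U_t)/k_t$.

**Lemma 4.3 (Tilts).** *Suppose that $G_t\ne\emptyset$ and $k_t\ge1$, and let $\nu=\lceil2\log n\rceil$. There are functions $\phi^1,\dots,\phi^\nu:U_t\to[-1/\lambda,1/\lambda]$ such that:*

*(a) for every $a$ and every $f$ of the form $v_j$ or $v_jz_s$, we have $\|\operatorname{av}_t(f\phi^a)\|\le\kappa\lambda\|\operatorname{av}_t(fz_t^\top)\|_F+1$, where $\|\cdot\|_F$ is the Frobenius norm;*

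*(b) for each $i\in G_t$, some $a$ has $|\operatorname{av}_t(v_i\phi^a)|\ge\frac\kappa2\|\operatorname{av}_t(v_iz_t)\|-1$.*

*Proof.* First take $\phi^a=\kappa\,\xi^a\cdot z_t$ for independent standard Gaussian vectors $\xi^a$. Each coordinate of $\operatorname{av}_t(f\phi^a)$ is a centered Gaussian. Its standard deviation is $\kappa$ times the norm of the corresponding row of $\operatorname{av}_t(fz_t^\top)$. Thus (a) holds, without the additive $1$, with probability $1-o(1)$. So does (b), since it fails for a given $i$ with probability at most $2^{-\nu}$.

Now replace by zero every value with $|\phi^a(g)|>1/\lambda$. The standard deviation $s_g$ of $\phi^a(g)$ is at most $\kappa\sqrt{6R}\le\lambda^{-2}$. For $s_g>0$, put $x=1/(\lambda s_g)\ge\lambda$. The expected absolute change at $g$ is at most
$$s_ge^{-x^2/2}\le s_g^2x^2e^{-x^2/2}\le s_g^2n^{-10}.$$
Also $\sum_gs_g^2\le\kappa^2nh\le n^2$. With probability $1-o(1)$, every $\phi^a$ therefore changes by at most $1/n$ in $\ell_1$. Since $\|f(g)\|\le n$, each average changes by at most $1$. ∎

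Suppose that the regular parts indexed by $J$ have been taken so far in round $t$. Define
$$d_{i,t}=\frac{v_i(e_J)}{k_t-|J|},$$
where the $e_j$ are the rounding errors of that round. Agent $i$'s *rounding loss* $D_i$ is the sum of these quantities over the completed rounds and the current one. Put $\tau_i=8\lambda^6(\sigma_i/R+1)$.

> **Mechanism 1.**
>
> 1. Round (4) by Lemma 2.3. This gives one tailored part for each member of $S$, and the pool $U_1$.
> 2. At the start of each round $t$, do the following.
>    - If $G_t\neq\emptyset$, choose $2\nu$ disjoint *classes* of $\lfloor k_t/(2\nu)\rfloor$ indices in $[k_t]$, one for each function $\pm\phi^a$. For $j$ in a class, let $\phi_j$ be the function of that class. In all other cases let $\phi_j=0$.
>    - Give the $n_t$ remaining agents weights $w_i$ proportional to $e^{D_i/\tau_i}$, with sum $1$. Put $b'(g)=(\lambda\sqrt{w_i}\,v_i(g)/\tau_i)_i$ and $\theta'=(\sqrt{w_i})_i$.
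>    - Round the fractional partition $\big((1+\phi_j)/k_t\big)_{j\le k_t}$ of $U_t$ by Lemma 2.3. Present these regular parts together with the unpicked tailored parts.

Every call to Lemma 2.3 uses the tests $r_i$, $r_i^2$, $v_iz_s$, $\|z_s\|^2$ and $z_sz_s^\top$, for all agents $i$ and rounds $s$. The given sets are the singletons and the classes. The given maps are $b/\lambda^2$, with the vectors $\theta_i$, and in Step 2 also $b'$, with the vector $\theta'$.

### 4.5 Analysis of the guarantee

We will maintain the following invariant.

**(I)** *Each cluster has at most as many unpicked tailored parts as members yet to arrive.*

It holds initially. Lemmas 4.4–4.6 concern any moment up to which (I) has held and at which some agent remains. Lemma 4.7 then closes the induction.

The last $2N$ agents lie outside $S$, and $|S|\le2N$. So (I) implies that at least half of the unpicked parts are regular. With $J$ as above, it follows that $k_t-|J|\ge n_t/4$, and hence $|J|/(k_t-|J|)\le\varepsilon_t$. The current average of any function $f$ over the regular parts is
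$$\operatorname{av}(f)=\operatorname{av}_t(f)-\frac1{k_t-|J|}\sum_{j\in J}\big(\operatorname{av}_t(f\phi_j)+f(e_j)\big).\tag{7}$$
We call the two summands the *tilt term* and the *rounding term*.

Step 1 and Lemma 2.3 bound the pool's error by $\widetilde O(\sqrt n(\sigma_i+1))$ for $v_i$, and by $\widetilde O(\sqrt{nh})$ for $v_iz_s$. Since $\sigma_i\le\sqrt n$ and $k_1\ge n/2$,
$$|\operatorname{av}_1(v_i)-(1+\eta)q_i|=\widetilde O(1),\qquad\|\operatorname{av}_1(v_iz_s)-(1+\eta)\langle v_i,z_s\rangle\|=\widetilde O(1).\tag{8}$$

**Lemma 4.4.** *For all rounds $s$, we have $\operatorname{av}_t(\|z_s\|^2)=\widetilde O(h)$ and $\|\operatorname{av}_t(z_sz_s^\top)\|=\widetilde O(R)$. Moreover, with $E_i=\lambda^6(\sigma_i+1)$, every singleton or class $J$ of round $t$ satisfies $|v_i(e_J)|\le\sqrt{|J|}\,E_i$. The error of each tailored part for $v_i$ is also at most $E_i$.*

*Proof.* Let $W$ be a test with positive semidefinite values of norm at most $w$, and let $Y_t=\|\operatorname{av}_t(W)\|$. Its tilt terms have norm at most $Y_t/\lambda$. Its rounding terms have norm at most
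$$\lambda(\sqrt{2wY_t}+w)\le Y_t/\lambda+\lambda^3w.$$
By (7), $Y_{t+1}\le(1+2\varepsilon_t/\lambda)Y_t+\varepsilon_t\lambda^3w$. Also $Y_1\le2\|W([m])\|/n$. Therefore
$$Y_t\le15\big(\|W([m])\|/n+\lambda^4w\big).$$

The first two claims now follow from Lemma 4.2(a). Taking $W=r_i^2$ gives $\operatorname{av}_t(r_i^2)\le30\lambda^8(\sigma_i+1)^2$. Since $v_i=r_i+\theta_i\cdot b$, parts (a) and (b) of Lemma 2.3 give
$$|v_i(e_J)|\le(9\lambda^5+\lambda^3)\sqrt{|J|}(\sigma_i+1).$$
For a tailored part $y_j$, use $r_i^2(y_j)\le2\sigma_i^2$ in the same calculation. ∎

**Lemma 4.5.** *For all agents $i$ and rounds $s$, we have $\|\operatorname{av}_t(v_iz_s)-(1+\eta)\langle v_i,z_s\rangle\|=\widetilde O(\sqrt h)$.*

*Proof.* Let $f=v_iz_s$. Lemmas 2.3(a) and 4.4 bound its rounding terms by $\widetilde O(\sqrt h)$. Applying Cauchy–Schwarz to each coordinate of $f$ gives
$$\|\operatorname{av}_t(fz_t^\top)\|_F^2\le\operatorname{av}_t(\|f\|^2)\,\|\operatorname{av}_t(z_tz_t^\top)\|=\widetilde O(hR).$$
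Since $\kappa=\widetilde O(1/R)$, Lemma 4.3(a) bounds the tilt terms by $\widetilde O(\sqrt h)$ as well. Now sum (7) over the rounds and use (8). ∎

The next lemma shows that an agent's average falls by much less than her noise level.

**Lemma 4.6.** *If agent $i$ has not yet chosen, then:*

*(a) her value for every regular part is within $\widetilde O(\sigma_i+L)$ of $(1+\eta)q_i$;*

*(b) $\operatorname{av}(v_i)\ge(1+\eta)q_i-\kappa\sigma_i/4-\widetilde O(L)$.*

*Proof.* Since $\kappa\sqrt h=\widetilde O(L)$, Lemmas 4.3(a) and 4.5 give
$$|\operatorname{av}_t(v_i\phi_j)|\le2\kappa\lambda\|\langle v_i,z_t\rangle\|+\widetilde O(L).\tag{9}$$
By Lemma 4.2(c), this is $\widetilde O(\sigma_i+L)$. The rounding terms are at most $E_i$. So (a) follows from (7) and (8).

For (b), we bound the two kinds of term separately.

*Tilt terms.* These occur only in rounds with $\varepsilon_t\le4/R$, and over those rounds $\sum_t\varepsilon_t^2\le4\lambda/R$. By (9), Cauchy–Schwarz and Lemma 4.2(c), their total effect is at most
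$$2\kappa\lambda\sqrt{4\lambda/R}\,\sqrt{6R/\lambda^4}\;\sigma_i+\widetilde O(L)\le\kappa\sigma_i/8+\widetilde O(L).$$

*Rounding terms.* Their total effect is $D_i$. Every agent $a$ remaining at the start of round $t$ has $\sigma_a\le\sqrt{n_t}$. Since $\varepsilon_t\le4\max\{1/R,1/n_t\}$, we get $|d_{a,t}|\le\varepsilon_tE_a\le\tau_a$.

Applying Lemma 2.3(b) to the singletons of $J$ gives
$$\sum_aw_a\frac{d_{a,t}}{\tau_a}=\frac{\theta'\cdot b'(e_J)}{\lambda(k_t-|J|)}\le\varepsilon_t.$$
Lemma 2.3(c), which holds for every $J$, gives
$$\sum_aw_a\frac{d_{a,t}^2}{\tau_a^2}=\frac{\|b'(e_J)\|^2}{\lambda^2(k_t-|J|)^2}\le\frac{2n_t|J|}{\lambda(k_t-|J|)^2}\le\varepsilon_t.$$

We have $e^x\le1+x+x^2$ for $|x|\le1$. So the sum of $e^{D_a/\tau_a}$ over the remaining agents grows by a factor of at most $1+2\varepsilon_t$ during round $t$, or during any initial segment of it. It starts at $n$, and thus never exceeds $ne^{2\lambda}$. Hence
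$$D_i\le3\lambda\tau_i\le\kappa\sigma_i/8+\widetilde O(1).$$
Together with (8), this proves (b). ∎

**Lemma 4.7.** *Invariant (I) always holds.*

*Proof.* It suffices to show that an arriving agent $i\in S$ takes a tailored part of her own cluster whenever one is available.

Before rounding, such a part is worth $q_i(1+u_i(\psi_i)-\mu/2)$ to her. By Lemma 4.1, this exceeds the corresponding value for any other cluster by at least $q_i\mu$. It also exceeds $(1+\eta)q_i$ by at least $3q_i\mu/8$.

By Lemmas 4.4 and 4.6(a), the actual values differ from these by $\widetilde O(\sigma_i+L)$. By (3) and (6), this is $\widetilde O(\sqrt{q_i\Delta})$. Since $q_i\Delta>n^{2/5}/2$, the error is below $q_i\Delta/(8\lambda)=q_i\mu/8$ for large $n$. She therefore strictly prefers the parts of her cluster to all others. ∎

**Lemma 4.8.** *Mechanism 1 has loss $\widetilde O(L)$.*

*Proof.* Agents with share zero need nothing. Every other agent gets at least the current average of the regular parts, which Lemma 4.6(b) bounds. We distinguish three cases.

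*Case 1: $i$ is settled, or is an outlier with $\sigma_i^2\le h$.* Then $\kappa\sigma_i=\widetilde O(L)$.

*Case 2: $i$ is central.* By (6), the AM–GM inequality, (5) and (1),
$$\kappa\sigma_i\le1+\kappa\sqrt{q_i\delta_N}\le1+\eta q_i+\frac{\kappa^2\delta_N}{4\eta}\le1+\eta q_i+\frac{\kappa^2\lambda n}N=\eta q_i+\widetilde O(L).$$

*Case 3: $i\in G_t$.* By Lemmas 4.3(b), 4.5 and 4.2(b), some class $J$ has tilt term at least $\kappa\sigma_i/2-\widetilde O(L)$ for her. Its size is at least $n_t/\lambda\ge R^2/\lambda$. Fewer than $\ell_t\le\lambda|J|/R\le|J|/2$ of its parts are gone when she arrives.

By Lemma 4.4, the mean rounding term of the remaining parts of $J$ is at least
$$-\frac{2(\sqrt{|J|}+\ell_t)E_i}{|J|}\ge-\frac{4\lambda E_i}R\ge-\frac{\kappa\sigma_i}8.$$
Apply Lemma 4.6(b) at the start of the round. One of these parts is then worth at least
$$q_i-\kappa\sigma_i/4+\kappa\sigma_i/2-\kappa\sigma_i/8-\widetilde O(L)\ge q_i-\widetilde O(L).\qquad∎$$

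*Proof of Theorem 1.2.* If $T\ge\lambda^{24}$, apply Lemma 4.8 with $R=\min\{\lfloor T/\lambda\rfloor,\lfloor n^{1/5}\rfloor\}$.

Otherwise, it suffices to obtain loss $\widetilde O(n^{1/3})$ with one menu. Take $R=\lambda^{23}$, so that $h$ and $N$ are $\widetilde\Theta(n^{2/3})$. Build the first menu without tilts and never replace it. By (8) and Lemma 4.4, agent $i$ values each regular part within $\widetilde O(\sigma_i+1)$ of $(1+\eta)q_i$. So the proof of Lemma 4.7 still applies.

If an agent finds no regular part, then (I) is tight for every cluster and she belongs to $S$. She gets a part of her cluster, which is worth more than $q_i$. Any other agent loses at most $\widetilde O(\sigma_i+1)-\eta q_i$. For settled agents and outliers, this is $\widetilde O(n^{1/3})$ by (6). For central agents, the argument of Case 2 bounds it by $\widetilde O(1+\delta_N/\eta)=\widetilde O(n/N)=\widetilde O(n^{1/3})$. ∎

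## 5 Impossibility of a better trade-off

We now prove Theorem 1.1. From here on, $L$ and $T$ are as in that theorem, and the notation of Section 4 is no longer in force. We need a standard embedding of $\ell_2$ into $\ell_1$, whose short proof we include.

**Lemma 5.1.** *For every $d\ge1$ there are $64d$ vectors $a\in\{\pm1\}^d$ such that, for every $x\in\mathbb R^d$, the mean of $|a\cdot x|$ over these vectors is at least $\|x\|/4$.*

*Proof.* Choose the vectors $a_j$ independently and uniformly. For a unit vector $x$, the variable $a_j\cdot x$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|a_j\cdot x|\ge1/\sqrt3$.

Consider the largest shortfall, over unit vectors $x$, of the empirical mean below this expectation. By symmetrization and the contraction inequality [LT91], its expected value is at most
$$\frac2{64d}\,\mathbb E\sup_{\|x\|=1}\sum_j\zeta_j|a_j\cdot x|\le\frac2{64d}\,\mathbb E\Big\|\sum_j\zeta_ja_j\Big\|\le\frac14,$$
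where the $\zeta_j$ are independent uniform signs. Since $1/\sqrt3-1/4>1/4$, some choice works. ∎

### Construction and proof overview

**Items.** Let $d=\lceil(5000LT)^2\rceil$. There are $d$ kinds of items, with $\lfloor n/4\rfloor$ copies of each. A small $c_0$ forces $n$ to be large, so $q=m/n$ lies in $[d/5,d/4]$.

**Agents.** Each vector $a$ of Lemma 5.1 gives two *opposite types*, which value kind $j$ at $(1+a(j))/2$ and $(1-a(j))/2$. Opposite types $v,v'$ satisfy $v(P)+v'(P)=|P|$. Write $q_v=v([m])/n$. A *block* consists of one *real* agent of each of the $128d$ types. A *dummy* values every item at zero, so she may take any part.

**Order.** We build the order backwards from the empty list. Prepend a block. Then, if the list has length $k$, prepend a *stretch* of $\lfloor k/T\rfloor$ dummies. Repeat, and keep the last $n$ agents.

Each repetition multiplies the length by at least $1+1/T\ge2^{1/T}$. So the number $K$ of real agents is at most $128d(T\log n+2)$. Hence $(K+3T)d=O(L^4T^5\log n)$, and for small $c_0$,
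$$(K+3T)\,d\le nL/3.\tag{10}$$
In particular, $K+3T\le n/3$.

An adversary makes the dummies' choices. When $k$ agents and the items $U$ remain, call type $v$ *behind* if
$$v(U)/k\le q_v-2L.$$
In the first phase, the adversary puts some type behind. The mechanism may interrupt any attempt by rebundling, so interrupted attempts must not help it. In the second phase, the recurring agents of that type prevent the mechanism from recovering.

### Putting a type behind

For a menu of $U$ with $k$ parts, define
$$s(P)=|P|-|U|/k,\qquad e_v(P)=v(P)-v(U)/k.$$
If $k\ge n/2$, both are at least $-d/2$ for every part. Let $\ell=n/(8T)$.

**Lemma 5.2.** *Suppose that $k\ge n/2$ and no type is behind. Then, for every menu, there are a type $v$ and a family $\mathcal J$ of at most $\ell+3$ parts with*
$$\sum_{P\in\mathcal J}s(P)\ge-\frac{3d}2,\qquad\sum_{P\in\mathcal J}e_v(P)\ge6nL-\frac{3d}2.$$

*Proof.* Let $x_P\in\mathbb Z^d$ count the items of each kind in $P$, and let $\bar x$ be the mean of these vectors. Every coordinate of $\bar x$ lies in $[0,1/2]$. Adding the averages of two opposite types gives $\sum_j\bar x(j)>q-4L\ge d/6$. By integrality,
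$$\|x_P-\bar x\|\ge\|\bar x\|\ge\sqrt d/6\quad\text{for every }P.$$

By Lemma 5.1, some $a$ satisfies $\sum_P|a\cdot(x_P-\bar x)|\ge k\sqrt d/24$. Split the parts into two families according to whether $a\cdot(x_P-\bar x)$ is positive. These numbers sum to zero, so each family carries half of the absolute sum.

Since $\sum_Ps(P)=0$, one of the two families, say $\mathcal F$, has $\sum_{P\in\mathcal F}s(P)\ge0$. For the two types defined by $a$,
$$e_v(P)=\tfrac12\big(s(P)\pm a\cdot(x_P-\bar x)\big).$$
Choosing the sign that matches $\mathcal F$ gives $\sum_{P\in\mathcal F}e_v(P)\ge k\sqrt d/96$.

Give weight $\ell/k$ to each part of $\mathcal F$, and weight zero to the others. The total weight is at most $\ell$, and the weighted sum of $s$ is non-negative. The weighted sum of $e_v$ is at least $\ell\sqrt d/96\ge6nL$.

The weight vectors in $[0,1]^k$ with the same three sums form a polytope. A vertex of it has at most three fractional coordinates. Rounding these up gives $\mathcal J$. ∎

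**Lemma 5.3.** *Against any mechanism with at most $T$ menus, the adversary can make some type behind while at least $n/2$ agents remain.*

*Proof.* Whenever a new menu is presented, the adversary takes $v$ and $\mathcal J$ from Lemma 5.2, and lists $\mathcal J$ by non-increasing size. Each dummy takes the first available part on this list. The phase ends as soon as some type is behind. Consider the phase while at least $n/2$ agents remain.

Suppose that $\rho$ real agents have chosen from the current menu. The parts taken from it form a prefix of the list, together with at most $\rho$ others. The prefix sums of $s$ are concave, so they are all at least $-3d/2$. Hence the taken parts have total $s$ at least $-(3+\rho)d/2$. The average part size has therefore risen by at most $(3+\rho)d/n$ under this menu. By (10), it never exceeds $q+L$.

When the current menu was presented, the type opposite to $v$ was not behind. So the average for $v$ was then at most $q_v+3L$. If the list is exhausted, the taken parts have total $e_v$ at least
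$$6nL-(3+K)d/2\ge5nL.$$
The average for $v$ has then fallen by at least $5L$, and $v$ is behind.

Thus each menu serves at most $\ell+3$ dummies during the phase. In total, at most $T(\ell+3)+K\le n/8+n/3<n/2$ agents choose before it ends. ∎

### Keeping the type behind

*Proof of Theorem 1.1.* Suppose that a mechanism with at most $T$ menus has loss at most $L$. Let $v$ be the type given by Lemma 5.3, and define its *deficit*
$$D=k(q_v-L)-v(U).$$
At the end of the first phase, $D\ge nL/2$. After the last agent has chosen, $D=0$. Taking a part $P$ changes $D$ by $v(P)-(q_v-L)$.

From now on, every dummy takes a part that $v$ values most. Call a stretch *interrupted* if the mechanism rebundles after its first dummy has chosen and before the last agent of the following block has chosen. These time windows are disjoint, so fewer than $T$ stretches are interrupted. There are three kinds of step.

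- **A real agent** decreases $D$ by at most $q_v\le d/4$.
- **A dummy in an uninterrupted stretch** does not decrease $D$. Indeed, the type-$v$ agent of the next block obtains a part worth at least $q_v-L$, and that part was available to the dummy.
- **A dummy in an interrupted stretch** takes $v$-value at least $v(U)/k=q_v-L-D/k$. The new deficit is therefore at least $(1-1/k)D$.

If a stretch is followed by $k'$ agents, the factors $1-1/k$ within it multiply to at least
$$\frac{k'}{k'+\lfloor k'/T\rfloor}\ge\frac T{T+1}.$$
Over all interrupted stretches, their product is at least $1/e$. By (10), the final deficit is at least
$$\frac{nL}{2e}-\frac{Kd}4\ge nL\Big(\frac1{2e}-\frac1{12}\Big)>0.$$
This is a contradiction. ∎

## 6 When the arrival order is unknown

If the adversary can postpone its victim to the end, one agent of each type is enough.

*Proof of Theorem 1.4.* Use the items and types of Section 5, with $K=128d$ real agents, one per type, and $n-K$ dummies. Now $(K+3T)d=O(L^4T^4)$, so (10) holds for small $c_0$.

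The adversary first sends only dummies and follows Lemma 5.3, whose proof uses (10) and nothing else about the order. There are enough dummies, since $n-K\ge2n/3$. Some type $v$ then has deficit $D\ge nL/2$.

Next, the adversary sends all real agents except the one of type $v$. This leaves $D\ge nL/2-Kd/4>0$. It then sends the remaining dummies, each of whom takes a part that $v$ values most. Each such step has $k\ge2$ and leaves a deficit of at least $(1-1/k)D>0$.

The agent of type $v$ arrives last. She receives $v(U)=q_v-L-D<q_v-L$. ∎

## 7 Directions for future work

**Positive valuations and large shares.** Our lower bounds rely on agents whom no menu can steer. Do polylogarithmically many menus give a polylogarithmic loss under the hypotheses of Theorems 1.3 or 1.4 of [GJSZ26]?

**Unknown order.** Is the exponent $1/4$ in Theorem 1.4 optimal?

**Logarithmic factors.** Can $\widetilde O(n^{1/5})$ menus give loss $O(\log n)$, and can a simple combinatorial mechanism attain the trade-off?
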